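# Optimal discretization of inverse problems with white noise on convex symmetric classes: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G05, 65J20, 41A46.

*Key words and phrases.* Ill-posed problems, Gaussian noise, optimal difficulty, nonlinear estimation, sequential designs, $K$-convexity.

ABSTRACT. The nonlinear estimation of an element $x$ of a Hilbert space from $n$ linear functionals of $y_\delta=Ax+\delta\xi$, with Gaussian white noise $\xi$, is studied for arbitrary bounded operators and arbitrary compact convex symmetric classes. Suppose that $n$ exact functionals give accuracy $n^{-\mu}$ and that the complete noisy data give accuracy $\delta^{\mu/(\mu+a+1/2)}$, where $\mu>0$, $a\ge0$. It is shown that, up to logarithmic factors, $n$ noisy functionals achieve the sum of these two errors for all such problems if and only if $\mu\ge a+1$. For $a+1/2\le\mu<a+1$, $\mu>1/2$, the worst case is determined up to logarithmic factors. It contains a third term, which occurs for Abel's equation.

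## 1. Introduction

An unknown element $x$ of a real separable Hilbert space $X$ is to be estimated from

$$y_\delta=Ax+\delta\xi,\tag{1.1}$$

where $A$ is a bounded linear operator in $X$, $\xi$ is Gaussian white noise and $\delta\in(0,1]$ is the noise level. An experiment records only a finite vector $\varphi(y_\delta)=\{(y_\delta,\varphi_i)\}_{i=1}^n$. The system $\varphi=\{\varphi_i\}\subset X$ is its design, and $n$ is its difficulty. If $x$ is known to lie in a set $\mathfrak M$, then the best accuracy at difficulty $n$ is given by

$$\Delta_{n,\delta}^2:=\inf_{\varphi}\,\inf_{S}\,\sup_{x\in\mathfrak M}\mathbf E\|x-S(\varphi(y_\delta))\|^2,\tag{1.2}$$

where $S$ runs through all Borel mappings from $\mathbb R^n$ to $X$.

Two simpler quantities bound $\Delta_{n,\delta}$ from below. The error $\Delta_{n,0}$ for exact data is studied in approximation theory. The minimax error $\Delta_{\infty,\delta}$ for the complete data (1.1) is studied in statistics. Our question is whether these two govern the error when the data are both discrete and noisy.

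Mathé and Pereverzev (1999, 2001) investigated (1.2) for linear $S$. They considered a ball of smoothness $\mu$ in a Hilbert scale and an operator acting along the scale with degree of ill-posedness $a$. For operators aligned with the generator of the scale they obtained a lower bound of order

$$n^{-\mu}+\delta^{r},\qquad r:=\frac{\mu}{\mu+a+1/2},\tag{1.3}$$

and they attained the accuracy $\delta^r$ with $n\asymp\delta^{-1/(\mu+a+1/2)}$ observations. In that setting the two errors simply add.

Other results on this question also rest on a special structure. Johnstone and Silverman (1991) study discretization through the singular value decomposition. DeVore et al. (2025) prove a two-term formula for point samples of Besov functions, with $A=I$. The wavelet-vaguelette method of Donoho (1995) yields $\Delta_{\infty,\delta}$ in cases where linear estimators fail, but does not minimize the difficulty. For general operators, Juditsky and Nemirovski (2018) treat complete data, on classes where linear estimators are nearly optimal. On the other hand, it is known that compressing a noisy sparse vector amplifies the noise. For this *noise folding* see Arias-Castro and Eldar (2011) and Arias-Castro, Candès and Davenport (2013).

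We impose no structure linking $A$ and $\mathfrak M$. The class is any compact convex symmetric set, and we assume only that $\Delta_{n,0}\preceq n^{-\mu}$ and $\Delta_{\infty,\delta}\preceq\delta^r$ for some $\mu>0$, $a\ge0$. Here $\preceq$ means inequality up to a logarithmic factor. If $\mu>1/2$ and $\mu\ge a+1/2$, we prove that

$$\Delta_{n,\delta}\preceq n^{-\mu}+\delta^{\frac{\mu}{\mu+a+1/2}}+\Big(\frac{\delta}{\sqrt n}\Big)^{\frac{\mu-1/2}{\mu+a}}\tag{1.4}$$

(Theorem 3.1). For each such pair $(\mu,a)$ there is a problem for which no term can be improved, even by sequential randomized designs (Theorem 4.1).

For $\mu\ge a+1$ the third term is dominated by the other two. Thus the Hilbert scale bound (1.3) then holds, up to logarithms, for *every* operator and class satisfying our two assumptions. For every $\mu<a+1$ some such problem violates it by a power. The same threshold decides whether the bound (1.3) always carries over from sequential to fixed designs (Theorem 4.2).

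## 2. Setup

A *problem* is a pair $(A,\mathfrak M)$, where $A$ is bounded and $\mathfrak M=-\mathfrak M$ is compact and convex. Rescaling changes only constants. In general arguments we therefore assume $\|A\|\le1$ and $\mathfrak M\subset U$, where $U$ is the unit ball of $X$.

We write $\Delta^{\rm ran}_{n,\delta}$ if $\varphi$ and $S$ in (1.2) may depend on an auxiliary random variable. We write $\Delta^{\rm seq}_{n,\delta}$ if, in addition, $\varphi_i$ may depend on the preceding observations. Designs can be taken orthonormal. Given the past, the $i$-th observation then has the law $N((Ax,\varphi_i),\delta^2)$. Clearly

$$\Delta_{\infty,\delta}\le\Delta^{\rm seq}_{n,\delta}\le\Delta^{\rm ran}_{n,\delta}\le\Delta_{n,\delta}.$$

Moreover, $\Delta_{n,\delta}$ is nondecreasing in $\delta$, since one may add independent noise and average the estimator over it.

The letter $c$ denotes positive constants, which may change from place to place and may depend on the problem, but not on $n$ or $\delta$. We write $f\preceq g$ if $f\le c\,g\log^c(e+1/g)$. When an accuracy $\varepsilon\in(0,1]$ is fixed, $\Lambda$ denotes any factor of the form $c\log^c(e/\varepsilon)$.

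Let $\mu>0$, $a\ge0$, and let $r$ be as in (1.3). We consider the following conditions, for all $n\ge1$ and $0<\delta\le1$:

$$\Delta_{n,0}\preceq n^{-\mu},\tag{2.1}$$

$$\Delta_{\infty,\delta}\preceq\delta^r,\tag{2.2}$$

$$\Delta^{\rm seq}_{n,\delta}\preceq n^{-\mu}+\delta^r,\tag{2.3}$$

$$e_n(\mathfrak M)\preceq n^{-\mu}.\tag{2.4}$$

The entropy number $e_n(B)$ is the infimum of the radii for which $2^{n-1}$ balls cover $B$. In the absence of a scale, (2.1) and (2.2) give a meaning to the smoothness $\mu$ and to the degree of ill-posedness $a$.

**Lemma 2.1.** *Condition (2.1) implies (2.4). Condition (2.3) implies (2.2) and (2.4).*

*Proof.* If $\varphi(Ax)=0$, then $x$ and $-x$ produce the same exact data. Hence the Gelfand numbers of $\mathfrak M$ obey $\mathrm c_{n+1}\le\Delta_{n,0}$. The first assertion now follows from the inequality of Carl (1981),

$$\max_{j\le n}j^\mu e_j\le c\max_{j\le n}j^\mu\mathrm c_j.$$

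Assume (2.3). Letting $n\to\infty$ gives (2.2). For $\delta=n^{-\mu/r}$ some sequential method has error at most $R=cn^{-\mu}\log^c(en)$. Among $J$ points of $\mathfrak M$ with mutual distances above $4R$, it identifies the true one with probability at least $3/4$. Since $|(Ax,\varphi_i)|\le1$, each observation adds at most $\frac12\log(1+\delta^{-2})$ to the mutual information. Fano's inequality yields $\log J\le cn\log(en)$. Thus $e_j(\mathfrak M)\le4R$ for $j\ge cn\log(en)$, which gives (2.4). □

For $\mu>1/2$ we put

$$\theta:=\frac{\mu-1/2}{\mu+a},\qquad\lambda:=\frac\theta r,\qquad\varepsilon(n,\delta):=\max\big\{n^{-\mu},\ \delta^r,\ (\delta/\sqrt n)^\theta\big\}.$$

Then $0<\theta<1$, $0<\lambda<1$, and

$$(1-\lambda)\mu=\frac{1-\theta}2,\qquad\Big(\frac\delta{\sqrt n}\Big)^\theta=n^{1/2-\theta}\,(\delta^r)^\lambda\,(n^{-\mu})^{1-\lambda}.\tag{2.5}$$

Note that $r\ge1/2$ means $\mu\ge a+1/2$, and $\theta\ge1/2$ means $\mu\ge a+1$.

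We need four known estimates. Let $F$ be a Euclidean space of dimension $D$, and let $g$ be standard Gaussian in $F$. For a bounded symmetric set $B\subset F$ put $w(B):=\mathbf E\sup_{v\in B}(g,v)$. The inequalities of Sudakov and Dudley, see Pisier (1989), Chapter 5, give

$$c^{-1}\sup_j\sqrt j\,e_j(B)\le w(B)\le c\sum_{j\le D}\frac{e_j(B)}{\sqrt j}.\tag{2.6}$$

For a symmetric convex body $K\subset F$ and a linear map $u:F\to F$ let $\ell(u):=(\mathbf E\|ug\|_K^2)^{1/2}$. Pisier's bound for the $K$-convexity constant (ibid., Chapters 2 and 3) gives, for every linear $v:F\to F$,

$$w(vK)\le c\log(2D)\,\max\{\operatorname{tr}(vu):\ \ell(u)\le1\}.\tag{2.7}$$

If $\Gamma$ is an $m\times D$ matrix with independent $N(0,1/m)$ entries, then

$$\mathbf E\sup_{v\in B}\big|\,\|\Gamma v\|-\|v\|\,\big|\le c\,w(B)/\sqrt m,\tag{2.8}$$

see Vershynin (2018), Theorem 9.1.1. The constants in (2.6)–(2.8) are absolute. Finally, with $s_j$ denoting singular values,

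$$\sup_z\mathbb P(\|ug-z\|\le t)\le\Big(\frac{\sqrt e\,t}{\sqrt j\,s_j(u)}\Big)^j.\tag{2.9}$$

To see this, project onto the first $j$ singular directions. There the density is at most $(2\pi s_j(u)^2)^{-j/2}$, and the unit ball has volume at most $(2\pi e/j)^{j/2}$.

## 3. Discretization by splitting into direct problems

Throughout this section $\mu>1/2$, $\mu\ge a+1/2$, and conditions (2.2), (2.4) hold.

**3.1. Description of the method.** Fix $\varepsilon\in(0,1]$ and put $\eta:=\varepsilon^{2/\theta}$. Until Subsection 3.4 we assume that $n$ is a power of two and that

$$\varepsilon(n,\delta)\le\varepsilon,\qquad n\le2/\eta,\qquad\delta\ge\eta.\tag{3.1}$$

We construct a fixed design of $\Lambda n$ functionals and an estimator with error $\Lambda\varepsilon$.

First we pass to finite dimension. Choose $x_1,x_2,\ldots\in\mathfrak M$, each at distance greater than $\eta$ from the span of its predecessors, for as long as possible. The absolutely convex hull of $D$ such points has $D$-dimensional volume at least $(2\eta)^D/D!$. Comparison with the volume of a covering gives $\eta\le c\sqrt D\,e_D(\mathfrak M)$. Since $\mu>1/2$, the process stops at some $D\le c\eta^{-c}$. If $D=0$, the zero estimator suffices.

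Otherwise let $P$ be the orthogonal projector onto $F:=\operatorname{span}\{x_1,\dots,x_D\}$. Then $K:=P\mathfrak M$ is a symmetric convex body in $F$, and

$$\|x-Px\|\le\eta\quad(x\in\mathfrak M),\qquad\log(2D)\le\Lambda.\tag{3.2}$$

For $k=1,2,4,\dots,n$ we shall find linear regularizers $T_k:X\to F$. Small values of $k$ favor a small bias and large values favor a small variance. With

$$V_n:=T_n,\qquad V_k:=T_k-T_{2k}\quad(k<n)$$

we have

$$x=(x-Px)+(I-T_1A)Px+\sum_kV_kAPx.\tag{3.3}$$

The first two terms form the bias. Each remaining term is estimated from the data $V_ky_\delta$. Its $k$ noisiest coordinates are read directly, and the others are compressed and recovered by constrained least squares. The noise amplification relevant to this procedure is measured by the norm

$$|T|_k:=\max\Big\{\Big(\sum_{i\le k}s_i(T)^2\Big)^{1/2},\ \sqrt{k/n}\,\|T\|_{\rm HS}\Big\}.$$

**3.2. Estimate of the bias.** The regularizers are obtained by duality from Gaussian priors. Duality between linear estimators and hardest subproblems or Gaussian priors was used by Donoho (1994) and by Juditsky and Nemirovski (2018). Combining volume bounds with $K$-convexity goes back to Milman and Pisier (1987). We first show how our assumptions restrict the Gaussian priors that fit into $K$.

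**Lemma 3.1.** *Let $\ell(u)\le1$, $1\le j\le D$ and $\sigma\ge\max\{s_j(Au),\eta\}$. Then*

$$\sqrt j\,s_{2j-1}(u)\le\Lambda\min\{j^{-\mu},\sigma^r\}.$$

*Proof.* By Chebyshev's inequality, $ug/2\in K$ with probability at least $3/4$. By (2.4) and (3.2), $K$ is covered by $2^{j-1}$ balls of radius $\Lambda j^{-\mu}$. Applying (2.9) to each ball gives $\sqrt j\,s_j(u)\le\Lambda j^{-\mu}$. This proves the first bound.

For the second, choose an orthogonal projector $Q$ in $F$ of corank $j-1$ with $\|AuQ\|\le\sigma$, and put $u':=uQ$. Then $s_j(u')\ge s_{2j-1}(u)$, and $\ell(u')\le1$ by Jensen's inequality.

Consider $G:=u'g/2$ and the complete data $AG+\sigma\xi$. The posterior law of $g$ is Gaussian with covariance

$$\big(I+(Au')^*Au'/(4\sigma^2)\big)^{-1}\ge\tfrac14I.$$

Given the data, $G$ is therefore distributed as the sum of $u'g'/4$, with $g'$ standard Gaussian, and an independent term. By (2.9), every estimator $\hat x$ satisfies

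$$\mathbb P(\|\hat x-G\|\le t)\le\Big(\frac{4\sqrt e\,t}{\sqrt j\,s_j(u')}\Big)^j.\tag{3.4}$$

By (2.2) and $\sigma\ge\eta$, some $\hat x$ has error at most $R=\Lambda\sigma^r$ on $\mathfrak M$ at noise level $\sigma$. For $\sigma>1$ we may take $\hat x=0$. If $x\in\mathfrak M$, the laws of the data under $x$ and under $Px$ have total variation distance at most $\eta/(\sigma\sqrt{2\pi})<1/2$. So, under $Px$, the event $\|\hat x-Px\|\le2R+\eta$ has probability at least $3/4-1/2=1/4$.

Since $\mathbb P(G\in K)\ge3/4$, the left side of (3.4) is at least $3/16$ for $t=2R+\eta$. Hence $\sqrt j\,s_j(u')\le c(R+\eta)$. It remains to note that $\eta\le\eta^r\le\sigma^r$. □

**Lemma 3.2.** *For $1\le k\le n$ there is a bounded linear operator $T_k:X\to F$ with*

$$w\big((I-T_kA)K\big)\le\Lambda\varepsilon\sqrt k,\qquad\delta\,|T_k|_k\le\Lambda\varepsilon.$$

*Proof.* Let $T$ run through the finite-dimensional space of operators from $X$ to $F$ vanishing on $(AF)^\perp$. Put

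$$J:=\inf_T\max_{\ell(u)\le1}\Big\{\operatorname{tr}\big((I-TA)u\big)+\delta\sqrt k\,|T|_k\Big\}.$$

By (2.7) and (3.2) it suffices to prove $J\le\Lambda\varepsilon\sqrt k$.

The expression in braces is convex in $T$ and affine in $u$, and $u$ ranges over a compact convex set. The minimax theorem shows that $J=\operatorname{tr}u$ for some $u$ with

$$\ell(u)\le1,\qquad\operatorname{tr}(TAu)\le\delta\sqrt k\,|T|_k\quad\text{for all }T.$$

Take for $T$ the partial isometry mapping the first $j$ left singular vectors of $Au$ to the corresponding right ones. This gives

$$j\,s_j(Au)\le\delta\sqrt k\,\max\Big\{\sqrt{\min(j,k)},\ \sqrt{jk/n}\Big\},$$

that is,

$$s_j(Au)\le\sigma_j:=\begin{cases}\delta\sqrt{k/j},&j\le k,\\ \delta k/j,&k\le j\le n,\\ \delta k/\sqrt{jn},&j\ge n.\end{cases}$$

We claim that for all $j$

$$\sqrt{j/k}\,\min\{j^{-\mu},\sigma_j^r\}\le\varepsilon.\tag{3.5}$$

For $j\le k$ the left side is at most $\delta^r(j/k)^{(1-r)/2}\le\varepsilon$. For $k\le j\le n$ it is at most $\delta^r(k/j)^{r-1/2}\le\varepsilon$, because $r\ge1/2$. For $j\ge n$ we bound the minimum by the geometric mean with weights $1-\lambda$ and $\lambda$. By (2.5) the powers of $j$ cancel:

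$$\sqrt{j/k}\;j^{-(1-\lambda)\mu}\,\sigma_j^{\theta}=k^{\theta-1/2}\,(\delta/\sqrt n)^\theta.$$

This expression is monotone in $k$. It is at most $\varepsilon$ for $k=1$ by (3.1), and for $k=n$ by (2.5) and (3.1). Thus (3.5) holds.

Another geometric mean gives

$$\sqrt j\,\min\{j^{-\mu},\eta^r\}\le\eta^{r(1-1/(2\mu))}\le\eta^{\theta/2}=\varepsilon.$$

Lemma 3.1, with $\sigma=\max\{\sigma_j,\eta\}$, now yields $s_{2j-1}(u)\le\Lambda\varepsilon\sqrt k/j$. Therefore

$$J=\operatorname{tr}u\le2\sum_{j\le D}s_{2j-1}(u)\le\Lambda\varepsilon\sqrt k.\qquad\square$$

For a symmetric set, $e_1$ is the largest norm of its elements. Hence Lemma 3.2 with $k=1$, together with (2.6) and (3.2), bounds the bias:

$$\|x-Px\|+\|(I-T_1A)Px\|\le\Lambda\varepsilon,\qquad x\in\mathfrak M.\tag{3.6}$$

**3.3. Estimate of the stochastic error.** The operators $V_k$ satisfy

$$\delta|V_k|_k\le\Lambda\varepsilon,\qquad e_j(V_kAK)\le\Lambda\varepsilon\sqrt{k/j}\quad(k\le j\le D).\tag{3.7}$$

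The first bound follows from $|\cdot|_k\le|\cdot|_{2k}$. For $k<n$ the second follows from (2.6), since

$$V_kAK\subset(I-T_{2k}A)K+(I-T_kA)K.$$

For $k=n$ we use the inclusion $V_nAK\subset K+(I-T_nA)K$ and the inequality $e_{2i-1}(B+B')\le e_i(B)+e_i(B')$. The bound then follows from (2.4) and (2.6), because $j^{-\mu}\le\varepsilon\sqrt{n/j}$ for $j\ge n$.

**Lemma 3.3.** *For each $k=1,2,4,\dots,n$ there is an estimator $\hat v_k$, based on a fixed design of at most $\Lambda n$ functionals, such that*

$$\sup_{x\in\mathfrak M}\big(\mathbf E\|V_kAPx-\hat v_k\|^2\big)^{1/2}\le\Lambda\varepsilon.$$

*Proof.* Write $V=V_k$, and let $\Pi$ project onto the first $\min\{k,D\}$ left singular vectors of $V$. The statistic $\Pi Vy_\delta$ uses at most $k$ functionals. It estimates $\Pi VAPx$ with error at most

$$\eta\|V\|+\delta\|\Pi V\|_{\rm HS}\le2\delta|V|_k\le\Lambda\varepsilon.$$

It remains to estimate $v:=WAPx$, where $W:=(I-\Pi)V$. By (3.7),

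$$\delta\|W\|\le\Lambda\varepsilon/\sqrt k,\qquad\delta\|W\|_{\rm HS}\le\Lambda\varepsilon\sqrt{n/k}.$$

Put $B:=WAK$ and $B_0:=B\cap\varepsilon U$. Since $e_j(B_0)\le\min\{\varepsilon,e_j(VAK)\}$, estimates (2.6) and (3.7) give $w(B_0)\le\Lambda\varepsilon\sqrt k$.

Choose $m$ with $n\le m\le\Lambda n$ such that the right side of (2.8), for the set $B_0$, is at most $\varepsilon/8$. Applied to the ellipsoid $WU$, the same inequality gives $\mathbf E\|\Gamma W\|\le\|W\|+c\|W\|_{\rm HS}/\sqrt m$. Rotation invariance gives $\mathbf E\,w(\Gamma B_0)\le w(B_0)$. By Markov's inequality, each of the following three properties holds with probability at least $3/4$:

$$\sup_{v'\in B_0}\big|\|\Gamma v'\|-\|v'\|\big|\le\frac\varepsilon2,\qquad\tau:=\delta\|\Gamma W\|\le\frac{\Lambda\varepsilon}{\sqrt k},\qquad w(\Gamma B_0)\le\Lambda\varepsilon\sqrt k.\tag{3.8}$$

Fix one matrix $\Gamma$ having all three. We observe the $m$ functionals

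$$z:=\Gamma Wy_\delta=\Gamma v+\zeta+\beta.$$

Here $\zeta=\delta\Gamma W\xi$ is centered Gaussian with covariance at most $\tau^2I$, and $\beta=\Gamma WA(x-Px)$ has norm at most $\tau$.

Let $\hat v$ be the minimizer of least norm of $\|z-\Gamma v'\|$ over $v'\in B$, and put $h:=\hat v-v\in2B$. Convexity of $B$ implies

$$\|\Gamma h\|^2\le(\Gamma h,\zeta+\beta).$$

Put $Z:=\sup_{v'\in B_0}(\Gamma v',\zeta)$. If $\|h\|\ge2\varepsilon$, then $\varepsilon h/\|h\|\in B_0$. In that case $\|h\|\le2\|\Gamma h\|$ by (3.8), and $(\Gamma h,\zeta)\le\|h\|Z/\varepsilon$. It follows that $\|\Gamma h\|\le2Z/\varepsilon+\tau$. So in every case

$$\|h\|\le2\varepsilon+4Z/\varepsilon+2\tau.$$

The variable $Z$ is a seminorm of $\zeta$. Comparison of covariances, the equivalence of Gaussian moments and (3.8) give

$$(\mathbf EZ^2)^{1/2}\le c\,\tau\,w(\Gamma B_0)\le\Lambda\varepsilon^2.$$

Thus $\hat v_k:=\Pi Vy_\delta+\hat v$ has the required accuracy. □

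**3.4. Parameter choice and convergence rates.** Collecting the estimates we obtain

**Theorem 3.1.** *Let $a\ge0$, $\mu>1/2$ and $\mu\ge a+1/2$. Every problem satisfying (2.2) and one of the conditions (2.1), (2.4) obeys*

$$\Delta_{n,\delta}\preceq n^{-\mu}+\delta^r+(\delta/\sqrt n)^\theta,\qquad n\ge1,\ 0<\delta\le1.$$

*If $\mu\ge a+1$, then $\Delta_{n,\delta}\preceq n^{-\mu}+\delta^r$.*

*Proof.* By Lemma 2.1 we may assume (2.4). Under (3.1) the sum in (3.3) has $1+\log_2n\le\Lambda$ terms. By (3.6) and Lemma 3.3, the estimator $\sum_k\hat v_k$ uses at most $\Lambda n$ functionals and has error at most $\Lambda\varepsilon$.

The last two restrictions in (3.1) can be dropped. If $\delta<\eta$, increase $\delta$ to $\eta$. If $n>2/\eta$, decrease $n$ to a power of two in $[1/\eta,2/\eta]$. Since $\eta^{\theta/2}=\varepsilon$, $\theta\le r$ and $\theta/2\le\mu$, the inequality $\varepsilon(n,\delta)\le\varepsilon$ survives both changes.

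Now let $n$ be arbitrary. Put $\varepsilon_0:=\varepsilon(n,\delta)$, and let $\Lambda_0\ge1$ be the logarithmic factor in the number of functionals, evaluated at $\varepsilon_0$. If $n\le\Lambda_0$, then $1\le\Lambda_0^\mu\varepsilon_0$, and the zero estimator suffices. Otherwise take a power of two $n'$ with $n/(2\Lambda_0)<n'\le n/\Lambda_0$, and use the construction for $n'$ and $\varepsilon=\varepsilon(n',\delta)$. We have $\varepsilon_0\le\varepsilon\le(2\Lambda_0)^\mu\varepsilon_0$. So at most $n$ functionals are used, and the error is $\preceq\varepsilon_0$.

For $\mu\ge a+1$ we have $\theta\ge1/2$, and (2.5) shows that the third term is at most $\max\{n^{-\mu},\delta^r\}$. □

*Remark 3.1.* The design depends on $A$ and $\mathfrak M$, and no claim is made about the cost of finding it. In this respect, and by the logarithmic factor, the theorem says less about Hilbert scales than the results of Mathé and Pereverzev. The power of the logarithm has not been optimized.

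## 4. Lower bounds and the threshold $\mu=a+1$

The third term in Theorem 3.1 is necessary.

**Theorem 4.1.** *Let $a\ge0$, $\mu>1/2$ and $\mu\ge a+1/2$. There is a problem satisfying (2.1) and (2.2) for which*

$$\Delta^{\rm seq}_{n,\delta}\ge c\,\big\{n^{-\mu}+\delta^r+(\delta/\sqrt n)^\theta\big\},\qquad n\ge1,\ 0<\delta\le1.\tag{4.1}$$

The general validity of the two-term bound can be decided for all values of the parameters.

**Theorem 4.2.** *For $\mu>0$ and $a\ge0$ the following are equivalent.*

*(i) $\mu\ge a+1$.*

*(ii) Every problem satisfying (2.1) and (2.2) obeys $\Delta_{n,\delta}\preceq n^{-\mu}+\delta^r$.*

*(iii) Every problem satisfying (2.3) obeys $\Delta_{n,\delta}\preceq n^{-\mu}+\delta^r$.*

*If $\mu<a+1$, there are $\kappa>0$ and a problem satisfying (2.1)–(2.3) such that*

$$\Delta^{\rm ran}_{n,\delta}\ge c\,(n^{-\mu}+\delta^r)^{1-\kappa}$$

*along a sequence with $n\to\infty$, $\delta\to0$.*

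We rely on two lemmas. The first uses the testing argument familiar from adaptive sensing, cf. Arias-Castro, Candès and Davenport (2013).

**Lemma 4.1.** *Let $\mu>1/2$, $a\ge0$ and $c_1,c_2>0$. Suppose that for every $L=2^j$ there is an orthonormal system $\psi_1,\dots,\psi_L$ such that $\rho\psi_i\in\mathfrak M$ and $\|Ax\|\le\alpha\|x\|$ on its span, where $\rho=c_1L^{1/2-\mu}$ and $\alpha=c_2L^{-a}$. Then (4.1) holds.*

*Proof.* Fix a sequential method. Let $\mathbb P_0$ and $\mathbb P_i$ be the joint laws of its randomization and observations under $x=0$ and $x=\rho\psi_i$. The chain rule for the Kullback–Leibler divergence gives

$$\frac1L\sum_{i=1}^L{\rm KL}(\mathbb P_0,\mathbb P_i)=\frac{\rho^2}{2L\delta^2}\,\mathbf E_0\sum_{t=1}^n\sum_{i=1}^L(A\psi_i,\varphi_t)^2\le\frac{n\alpha^2\rho^2}{2L\delta^2}.$$

Take the least $L$ for which the right side is at most $1/2$. Then $L\le c(\sqrt n/\delta)^{1/(\mu+a)}$. By Pinsker's inequality, some $\mathbb P_i$ is within total variation distance $1/2$ of $\mathbb P_0$. Under one of these two laws the error is at least $\rho/2$ with probability at least $1/4$. Hence

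$$\Delta^{\rm seq}_{n,\delta}\ge\rho/4\ge c(\delta/\sqrt n)^\theta.$$

For the other two terms we use the prior $G=\frac\rho{2L}\sum_ig_i\psi_i$. It lies in $\mathfrak M$ with probability at least $3/4$. A method with error $R$ on $\mathfrak M$ therefore comes within $2R$ of $G$ with probability at least $9/16$.

If $\alpha\rho\le L\delta$, then even with complete data the posterior covariance of $g$ is at least $I/4$. If $L\ge2n$, then the likelihood of the $n$ observations depends on $g$ only through $n$ linear forms. So the posterior is still standard Gaussian on a subspace of dimension at least $L/2$. In either case (2.9) gives $R\ge c\rho/\sqrt L=cL^{-\mu}$. The least admissible values of $L$ yield $c\delta^r$ and $cn^{-\mu}$, respectively. □

We next construct two problems on an orthogonal sum of levels $j=0,1,2,\dots$. A vector on level $j$ consists of $L=2^j$ blocks $x_1,\dots,x_L\in\mathbb R^N$.

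- In Problem I we take $N=1$ and require $\mu>1/2$, $r\ge1/2$.
- In Problem II we take $N=2^j$ and allow all $\mu>0$, $a\ge0$.

The class $\mathfrak M$ is the product of the level balls $\{\sum_i\|x_i\|\le\rho\}$, and $A$ acts on each level as multiplication by $\alpha$, where

$$\rho:=N^{-\mu}L^{-(\mu-1/2)_+},\qquad\alpha:=\rho^{1/r-1}N^{1/2}L^\gamma,\qquad\gamma:=\Big(1-\frac1{2r}\Big)_+.$$

For $r\ge1/2$ we have $\alpha=(LN)^{-a}$, and for $r\le1/2$ we have $\alpha\le N^{-a}$. So $A$ is bounded. The radii $\rho$ decrease geometrically in $j$, so $\mathfrak M$ is compact.

Mixed norms as a source of gain from adaption are due to Heinrich (2024). For linear information on exact data see Krieg, Novak and Ullrich (2024). A gain under Gaussian noise, in matrix recovery, is discussed by Kacham and Woodruff (2023).

**Lemma 4.2.** *Both problems satisfy (2.1) and (2.2). Problem II also satisfies (2.3).*

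*Proof.* After division by $\alpha$, the data on a level are blocks $z_i$ with $\mathbf E\|z_i-x_i\|^2=\tau^2$, where

$$\tau:=\delta\sqrt N/\alpha=\rho\,q\,L^{-\gamma},\qquad q:=\delta\rho^{-1/r}.$$

The parameters were chosen so that

$$\rho\sqrt{N/n}\le n^{-\mu}\quad(N\le n\le LN),\qquad\min\{\rho,\sqrt{\rho\tau},\sqrt L\,\tau\}\le\rho q^r=\delta^r.\tag{4.2}$$

The first inequality is immediate. For the second, if $r\le1/2$, take the geometric mean of the first two entries with weights $1-2r$ and $2r$. If $r\ge1/2$, take that of the last two with weights $2-2r$ and $2r-1$.

Let $\varepsilon$ be $n^{-\mu}$, $\delta^r$ or their maximum, according to the condition to be proved. Levels with $\rho<\varepsilon$ are estimated by zero, at a total error of at most $c\varepsilon$. There remain at most $\Lambda$ levels, each with $\log(2L)\le\Lambda$. If $\varepsilon\ge n^{-\mu}$, they also have $N\le n$. As at the end of the proof of Theorem 3.1, it suffices to achieve error $\Lambda\varepsilon$ on each of them, with $\Lambda n$ functionals where their number is restricted.

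*Condition (2.1).* If $n\ge LN$, read the whole level. Otherwise note that the level ball has $w\le c\rho\sqrt{N\log(2L)}$. By (2.8) there are $n$ functionals whose common kernel meets the ball in a set of radius at most $\Lambda\rho\sqrt{N/n}$. By (4.2), any point of the ball consistent with the data has error at most $\Lambda\varepsilon$.

*Condition (2.2).* By a union bound, with probability at least $1-\varepsilon^2$ all blocks satisfy $\|z_i-x_i\|\le\tau':=\Lambda\tau$. Suppose we know numbers $\nu_i$ with

$$\|z_i\|/2\le\nu_i\le2\|z_i\|.$$

For a threshold $t\ge4\tau'$, estimate $x_i$ by $z_i$ if $\nu_i\ge t$, and by zero otherwise. A retained block has $\|x_i\|\ge t/4$, and a discarded one has $\|x_i\|\le3t$. Each block thus has error at most $3\min\{\|x_i\|,t\}$, and the error on the level is at most

$$3\min\{\rho,\sqrt{\rho t},\sqrt L\,t\}.\tag{4.3}$$

We project the estimate onto the level ball, so that exceptional events of probability $c\varepsilon^2$ are harmless. With $\nu_i=\|z_i\|$ and $t=4\tau'$, estimates (4.2) and (4.3) prove (2.2).

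*Condition (2.3) for Problem II.* If $n\ge LN$, read the whole level and proceed as before. Otherwise we use two rounds.

In the first round we draw a Gaussian matrix $\Gamma$ with $\Lambda$ rows and observe all $\Gamma z_i$. This takes $\Lambda L=\Lambda N\le\Lambda n$ functionals. By the tail bounds for $\chi^2$ variables, the numbers $\nu_i:=\|\Gamma z_i\|$ have the required property with probability at least $1-\varepsilon^2$.

In the second round we put $t:=4\max\{\tau',\rho N/n\}$ and read the retained blocks, stopping after $n$ functionals. Outside the exceptional events at most $4\rho/t\le n/N$ blocks are retained, so all of them are read. By (4.2) and (4.3) the error is at most $\Lambda\delta^r+6n^{-\mu}$. □

*Proof of Theorem 4.1.* In Problem I we have $\rho=L^{1/2-\mu}$ and $\alpha=L^{-a}$. Apply Lemma 4.2, and Lemma 4.1 with the coordinate vectors of each level. □

*Proof of Theorem 4.2.* By Lemma 2.1 and Theorem 3.1, (i) implies (ii) and (iii). The converses follow from the last assertion of the theorem, which we prove for Problem II.

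We first show that, for any level,

$$\Delta^{\rm ran}_{n,\delta}\ge c\rho\qquad\text{if}\quad n\le LN\tau^2/\rho^2.\tag{4.4}$$

As a prior, choose one block $i$ uniformly and fill it with independent symmetric entries $\pm\rho/\sqrt N$. All other entries are zero. For the Bayes risk it suffices to consider a fixed design. Let $Q$ project onto its span, and let $f_{ik}$ be the coordinate vectors of the level.

Since $\sum_{i,k}\|Qf_{ik}\|^2\le n$, at least half of the pairs $(i,k)$ satisfy $\|Qf_{ik}\|^2\le2n/(LN)$. For such a pair, changing the sign of the entry moves the mean of $Qy_\delta/\delta$ by

$$2\rho\|Qf_{ik}\|/\tau\le2\sqrt2.$$

Even if $i$ and all other signs are revealed, this entry contributes at least $c\rho^2/N$ to the risk. Summing over $k$ and averaging over $i$ proves (4.4).

For a small $s>0$ now put

$$\varepsilon:=\rho N^{-s},\qquad\delta:=\varepsilon^{1/r},\qquad n:=\lceil\varepsilon^{-1/\mu}\rceil.$$

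Then $n^{-\mu}+\delta^r\le2\varepsilon$. Since $L=N$, we also have

$$n\le2N^{1+(1-\frac1{2\mu})_++s/\mu},\qquad LN\tau^2/\rho^2=N^{2-2\gamma-2s/r}.$$

Thus (4.4) applies for small $s$ and large $N$, provided that

$$\Big(1-\frac1{2\mu}\Big)_++2\gamma<1.$$

If $\gamma=0$, this is clear. If $\gamma>0$, then $\mu>1/2$ and the left side equals $2-(a+1)/\mu$, which is less than $1$ for $\mu<a+1$. Finally, $\rho$ is a fixed negative power of $N$, so $\rho=\varepsilon^{1-\kappa}$ with a fixed $\kappa>0$. □

*Remark 4.1.* Let $\mu>1/2$ and $\mu\ge a+1/2$. By Theorem 3.1, every problem with (2.1), (2.2) can be solved with accuracy $\preceq\delta^r$ at difficulty $\lceil\delta^{-\varkappa}\rceil$, where

$$\varkappa=\frac1{\mu+a+1/2}\,\max\Big\{1,\ \frac{a+1/2}{\mu-1/2}\Big\}.$$

By Theorem 4.1 no smaller exponent serves all these problems. The first factor is the exponent of Mathé and Pereverzev. Outside the stated range of parameters, Theorem 4.2 shows that the two-term bound can fail, but we have not determined the worst-case order.

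## 5. Application to Abel's equation

Let $X=L_2(0,1)$ and

$$Ax(t):=\frac1\pi\int_t^1\frac{x(s)\,ds}{\sqrt{s-t}}.\tag{5.1}$$

For $\mu\ge1$ let $\mathfrak M_\mu$ consist of the functions in the unit ball of the Besov space $B^\mu_{1,\infty}(\mathbb R)$ that vanish outside $[1/4,3/4]$. We verify our assumptions, with $a=1/2$, by means of the vaguelettes of Donoho (1995).

Take a sufficiently smooth orthonormal basis of compactly supported wavelets. Choose its coarsest level so that all basis functions meeting $[1/4,3/4]$ are supported in $(0,1)$. Level $j$ contains at most $c2^j$ such functions $\psi_{jk}$, the scaling functions being counted as one more level. The Besov norm is equivalent to

$$\sup_j2^{j(\mu-1/2)}\sum_k|(x,\psi_{jk})|,\tag{5.2}$$

see Meyer (1992).

Since $\pi A^*A^*$ is integration from $0$, the functions $v_{jk}:=\pi A^*\psi_{jk}'$ satisfy $(Ax,v_{jk})=(x,\psi_{jk})$. The operators $A$ and $A^*$ are restrictions of convolutions on the line whose symbols have modulus $c|\omega|^{-1/2}$. Hence $\|v_{jk}\|\le c2^{j/2}$.

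Each coefficient on level $j$ can thus be observed with Gaussian noise of standard deviation at most $c\delta2^{j/2}$. Up to constants, the dimensions, radii and noise levels are those of Problem I with $a=1/2$. The proof of (2.1) and (2.2) in Lemma 4.2 does not use independence of the noise between blocks. So both conditions hold for $\mathfrak M_\mu$.

Conversely, for large $j$ at least $c2^j$ wavelets of level $j$ are supported in $[1/4,3/4]$. By (5.2), their multiples $c2^{j(1/2-\mu)}\psi_{jk}$ belong to $\mathfrak M_\mu$. A function $x$ in their span has a compactly supported primitive $x^{(-1)}$ of norm at most $c2^{-j}\|x\|$. Plancherel's identity and the Cauchy–Schwarz inequality give

$$\|Ax\|^2\le c\,\|x\|\,\|x^{(-1)}\|\le c2^{-j}\|x\|^2.$$

Hence Lemma 4.1 applies. Together with Theorem 3.1 this proves

**Theorem 5.1.** *For Abel's operator (5.1) and the class $\mathfrak M_\mu$, $\mu\ge1$, put*

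$$E_{n,\delta}:=n^{-\mu}+\delta^{\frac\mu{\mu+1}}+\Big(\frac\delta{\sqrt n}\Big)^{\frac{2\mu-1}{2\mu+1}}.$$

*Then $c\,E_{n,\delta}\le\Delta^{\rm seq}_{n,\delta}\le\Delta_{n,\delta}\preceq E_{n,\delta}$ for all $n\ge1$ and $0<\delta\le1$.*

*Remark 5.1.* Up to logarithmic factors, the difficulty of estimation with the optimal accuracy $\delta^{\mu/(\mu+1)}$ is therefore

$$\delta^{-\frac1{\mu+1}}\quad(\mu\ge3/2),\qquad\delta^{-\frac1{(\mu+1)(\mu-1/2)}}\quad(1\le\mu\le3/2).$$

The result for $\mu=1$ also holds for the functions of total variation at most one that vanish outside $[1/4,3/4]$. Indeed, this class lies in a multiple of $\mathfrak M_1$ and contains the rescaled wavelets used for the lower bound.

Under the source condition $x=A^*Av$, $v\in L_2(0,1)$, Mathé and Pereverzev (1999) reach the accuracy $\delta^{1/2}$ with $\delta^{-1/2}$ histogram bins. For solutions of bounded variation the same accuracy is available, up to logarithms. But it requires about $\delta^{-1}$ observations, however they are chosen.
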